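# The Sharp Convergence Time of KaczRank for Online Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** KaczRank is a low-memory stochastic projection method that ranks $n$ objects from uniformly sampled pairwise comparisons. Jarman, Kassab, Needell and Sietsema stated a bound of order $n^{O(n^2)}$ on its expected convergence time. We show that the expected number of iterations after which its ranking stays correct, maximized over the initial iterate, is
$$\frac{n^4\log\log n}{2\pi^2}+O(n^4).$$
The upper bound is uniform in the initial iterate and the slack parameter. The lower bound holds already for the zero initialization. Both come with exponential tail estimates.

## 1. Introduction

Suppose that $n$ objects have an unknown ranking, and that at each time we learn the relative order of one uniformly random pair. Storing all observations takes quadratic memory. Jarman, Kassab, Needell and Sietsema [8] instead keep one score per object. Their method, KaczRank, projects the score vector so that the latest comparison holds with slack $\varepsilon>0$.

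Their main theorem [8, Theorem 3.6] states that, from any initial iterate, all $N=\binom n2$ constraints hold after at most $(N+1)N^N$ iterations in expectation. Their experiments suggest that the ranking is found in polynomial time.

### 1.1. Contribution and Organization

We determine the worst-case convergence time, including its leading constant (Theorem 3.1). The notion of convergence needs a correction first, since the constraints may never all hold with the full slack $\varepsilon$ (Proposition 3.2). We therefore study the time after which the ranking is always correct. The same asymptotics hold for any fixed fraction of the slack (Remark 3.8).

Section 2 gives the formulation and earlier work. Section 3 states the main theorem and proves the upper bound. Section 4 proves the lower bound.

## 2. Problem Formulation and Background

Let $n\ge3$, and label the objects so that the true ranking is $1<\dots<n$. Call $x\in\mathbb R^n$ *correct* if $x_1<\dots<x_n$. Define the feasible region and the monotone cone by
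$$S=\{x:x_j-x_i\ge\varepsilon\text{ for all }i<j\},\qquad K=\{x:x_1\le\dots\le x_n\}.$$
At each iteration, KaczRank [8, Algorithm 1] draws an independent uniform pair $i<j$ and sets $x^t=\Pi_{ij}x^{t-1}$, where
$$\Pi_{ij}x=x-\tfrac r2(e_i-e_j),\qquad r=(\varepsilon+x_i-x_j)_+ .$$
This is a projection onto a halfspace, so for every $\varepsilon\ge0$,
$$\|\Pi_{ij}x-z\|^2\le\|x-z\|^2-r^2/2\quad\text{whenever }z_j-z_i\ge\varepsilon. \tag{1}$$
The *convergence time* is
$$\tau=\inf\{t\ge0: x^s\text{ is correct for all }s\ge t\}.$$

Throughout, $d$ is Euclidean distance and $\mathbb E_t$ is expectation given the first $t$ comparisons. The letters $c,C,n_0$ denote positive absolute constants that may change from line to line.

### 2.1. Background and Related Work

Projection methods for linear inequalities go back to Agmon [1]. Following Strohmer and Vershynin [15], Leventhal and Lewis [10] proved that random projections converge linearly, at a rate set by a Hoffman constant. Their argument, recalled in (6) below, gives
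$$\mathbb E\tau=O\big(n^4\log(2+d(x^0,S)/\varepsilon)\big).$$
This is the best polynomial bound we know how to obtain from the literature. It is $O(n^4\log n)$ at $x^0=0$ and is unbounded in $x^0$. We remove the dependence on $x^0$, replace $\log n$ by $\log\log n$, and prove a matching lower bound.

### 2.2. Sorting and Mass Redistribution

Swapping a random pair whenever it is inverted sorts a list in $\Theta(n^2\log n)$ expected steps in the worst case; see [9, Theorem 2.12] and [13]. Started at zero, KaczRank is closer to labeled chip-firing [7], in which nearby objects push each other apart.

We compare KaczRank with the potlatch and smoothing processes of Liggett and Spitzer [11] and Holley and Liggett [6]; see also [4]. Their duality comes from [6, 11]. The monotonicity of the energy in (2) appears in Banerjee and Burdzy [2].

Three other ideas are borrowed. Convex minorants of partial sums are standard in isotonic regression [3]. Lemma 3.7 combines Nash's inequality [12] with a rising level in the manner of De Giorgi [5]. The comparison in Lemma 4.1 is in the spirit of the mass-splitting arguments of [14].

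### 2.3. Deficits and Profiles

By scaling and translation, we assume in all proofs that $\varepsilon=1$ and $\sum_i x^0_i=0$.

Extend each $f\in\mathbb R^{n-1}$ by $f_0=f_n=0$. Convexity and concavity refer to this extension. Put
$$(Af)_k=2f_k-f_{k-1}-f_{k+1},\qquad \mathcal E(f)=\langle f,Af\rangle=\sum_{k=0}^{n-1}(f_{k+1}-f_k)^2 .$$
The *deficits* and the *profile* of $x$ are
$$u_k(x)=1+x_k-x_{k+1},\qquad h_k(x)=\sum_{i\le k}x_i+\frac{k(n-k)}2 .$$
Thus $x$ is correct iff $u(x)<1$, and $x\in S$ iff $u(x)\le0$. For vectors with zero sum, $u=Ah$ and $\|x-z\|^2=\mathcal E(h(x)-h(z))$.

Let $\hat x$ be the increasing rearrangement of $x$, and let $\hat h(x)=h(\hat x)\le h(x)$. We write $h^t,\hat h^t$ for the two profiles of $x^t$. The pair $(i,j)$ subtracts $r/2$ from $h_i,\dots,h_{j-1}$, so $h^t$ is nonincreasing in $t$. In particular, the pair $(k,k+1)$ replaces $h_k$ by $\min\{h_k,(h_{k-1}+h_{k+1})/2\}$.

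The *smoothing* matrix $P_k$ replaces $f_k$ by $(f_{k-1}+f_{k+1})/2$. It has nonnegative entries, preserves concavity, and satisfies
$$\mathcal E(P_kf)=\mathcal E(f)-\tfrac12(Af)_k^2. \tag{2}$$
Its transpose is the *potlatch* move. This empties site $k$ and gives half of the mass to each neighbor, discarding any mass sent to $0$ or $n$.

Let $P^{(t)}=P_k$ if the $t$th pair is $(k,k+1)$, and let $P^{(t)}=I$ if that pair is not adjacent. Then $\mathbb EP^{(t)}=I-A/(2N)$.

The smallest eigenvalue of $A$ is $\lambda_n=4\sin^2(\pi/2n)$, with eigenvector $\phi_k=\sin(\pi k/n)$ and $\|\phi\|^2=n/2$. Set
$$\beta=\frac{\lambda_n}{2N},\qquad q=1-\beta,\qquad T_n=\frac{n^4\log\log n}{2\pi^2}.$$
Using $z^2-z^4/3\le\sin^2z\le z^2$, we have
$$\frac{\pi^2}{n^4}\le\beta\le\frac{\pi^2}{n^3(n-1)},\qquad \frac{c}{\sqrt{\log n}}\le q^{T_n}\le\frac1{\sqrt{\log n}}. \tag{3}$$

For $w\in\mathbb R^{n-1}$, let $S_w=\{x:u(x)\le w\}$, so that $S_0=S$. Lagrange duality gives
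$$d(x,S_w)^2=\max_{H\ge0}\ \big\{2\langle H,u(x)-w\rangle-\mathcal E(H)\big\}. \tag{4}$$
By scaling, the maximizer satisfies $d(x,S_w)^2=\mathcal E(H)=\langle H,u(x)-w\rangle$. Since $\mathcal E(H)\ge\lambda_n\|H\|^2$, it follows that $\|u(x)_+\|^2\ge\lambda_nd(x,S)^2$.

By (1), $d(x^t,S)$ is nonincreasing, and
$$\mathbb E_t\,d(x^{t+1},S)^2\le d(x^t,S)^2-\frac{\|u(x^t)_+\|^2}{2N}\le q\,d(x^t,S)^2. \tag{5}$$
Every point within distance $1/4$ of $S$ is correct. Hence
$$\mathbb P(\tau>t)\le\mathbb P\big(d(x^t,S)^2>1/16\big)\le16\,q^t\,d(x^0,S)^2. \tag{6}$$

## 3. KaczRank: Theoretical Guarantees

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge3$, $\varepsilon>0$ and $y\ge0$.*

1. *For every $x^0\in\mathbb R^n$, we have $\mathbb P(\tau>T_n+yn^4)\le Ce^{-cy}$.*
2. *If $\max_ix^0_i-\min_ix^0_i\le n\varepsilon/4$, then $\mathbb P(\tau<T_n-yn^4)\le Ce^{-cy}$.*

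*In particular, $\tau<\infty$ almost surely, and*
$$\sup_{x^0}\mathbb E\tau=\frac{n^4\log\log n}{2\pi^2}+O(n^4).$$
*The same formula holds for $\mathbb E\tau$ at $x^0=0$.*

Informally, typical deficits decay like $q^t$, while the largest deficit exceeds a typical one by a factor of order $\sqrt{\log n}$. Errors cease when $q^t\sqrt{\log n}$ is of order one, which happens at $t=T_n$.

Before the proof, we show why $\tau$ cannot be replaced by the hitting time of $S$.

**Proposition 3.2.** *If $u(x^0)\ge0$ and $0<\sum_ku_k(x^0)\le1$, then no sequence of comparisons brings the iterate into $S$.*

*Proof.* Under these conditions $x_j-x_i\ge j-i-1$, so nonadjacent pairs do nothing. The pair $(k,k+1)$ maps $u$ to $P_k^\top u$. This keeps $u$ nonnegative and multiplies its sum by a factor in $[1/2,1]$. The conditions therefore persist forever. ∎

So [8, Lemma 3.4 and Theorem 3.6] do not hold as stated for $S$. Moreover, the choice $u(x^0)=\phi/n$ gives $\mathbb Eu(x^t)=q^tu(x^0)$. For large $n$, this rules out the rate $1-n/(2N)$ stated in [8, Corollary 3.0.1]. We use none of these statements.

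### 3.1. The Sorted Profile

Our first lemma controls comparisons between arbitrary objects and is used for both bounds. Write $\operatorname{ch}_{a,b}f$ for the affine function agreeing with $f$ at $a$ and $b$.

If $\nu$ numbers with mean $m$ lie in an interval of length $R$, then
$$\text{the sum of the $p$ smallest is at least }\ pm-Rp(\nu-p)/\nu. \tag{7}$$
Indeed, the mean of those $p$ numbers is within $R$ of the mean of the others.

**Lemma 3.3.** *Let $\hat h=\hat h(x)$ and $\hat h'=\hat h(\Pi_{ij}x)$. If $|x_i-x_j|\ge1$, then $\hat h'\ge\hat h$. Otherwise there are integers $0\le a<b\le n$ with $b-a\ge2$ such that $\hat h'=\hat h$ outside $(a,b)$ and*
$$\hat h'_k\ge(\operatorname{ch}_{a,b}\hat h)_k+\Big(\frac12-\frac1{b-a}\Big)(k-a)(b-k),\qquad a\le k\le b.$$
*If $b-a=2$, the objects $i,j$ occupy sorted positions $a+1,a+2$ in $x$, in some order. In all cases, every convex minorant of $\hat h$ is a minorant of $\hat h'$.*

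*Proof.* If $|x_i-x_j|\ge1$, then $\Pi_{ij}x$ is a convex combination of $x$ and the vector obtained by exchanging $x_i$ and $x_j$. The function $\hat h_k$ is concave and symmetric in $x$, so it does not decrease.

Otherwise, the two new values are the endpoints of a closed unit interval containing the two old ones. The objects with values in this interval occupy the same sorted positions $a+1,\dots,b$ before and after the update, and their sum is unchanged. Apply (7) to them, and note that $k(n-k)/2$ exceeds its chord by $(k-a)(b-k)/2$.

The last assertion holds because a convex function lies below its chords. ∎

### 3.2. Forgetting the Initial Iterate

We next show that the iterates approach $K$ in a time that does not depend on their initial size.

**Lemma 3.4.** *Let $\theta=\inf\{t:d(x^t,K)\le n\}$. For every $x^0$, we have $\mathbb E\theta\le Cn^3\log n$.*

*Proof.* Comparing $z$ with its running maximum, which lies in $K$, gives
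$$d(z,K)^2\le\sum_{i<j}(z_i-z_j)_+^2. \tag{8}$$
Let $z^t$ start at $x^0$ and follow the same comparisons with slack zero. Thus a sampled pair is averaged if it is inverted. We first bound the time $\theta'$ at which $z^t$ enters $K$.

Call $k$ a *cut* if $\max_{i\le k}z_i\le\min_{j>k}z_j$, counting $0$ and $n$ as cuts. Cuts persist, and pairs that straddle a cut do nothing. If $z\notin K$, choose a block $\{a,\dots,b\}$ with $a<b$ between consecutive cuts. As the block evolves, $z_a$ never increases, $z_b$ never decreases, and the range $R=\max-\min$ of the block never increases.

Wait for the pair $(a,b)$, which takes $N$ steps on average. From then on $z_a\le z_b$. One of the three terms in
$$R=(\max-z_b)+(z_b-z_a)+(z_a-\min)$$
is at least $R/3$. If it is the first, comparing $b$ with a maximal object raises $z_b$ by at least $R/6$. The third case is symmetric. So after at most $N$ further steps on average, $z_b-z_a\ge R/6$. Fix $R$ at its value at that time.

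If $R=0$, we have a new cut. Otherwise, the squared distance from the block to its own monotone cone is at most $nR^2$. By (1) and (8), it contracts in expectation by the factor $1-1/(2N)$ per step. Hence the distance falls to $R/(24n)$ within $CN\log n$ steps on average.

At that time, the nearest monotone vector $p$ has $p_b-p_a\ge R/12$. So $p_{k+1}-p_k\ge R/(12n)$ for some $a\le k<b$, and this $k$ is a new cut. At most $n-1$ cuts are needed, so $\mathbb E\theta'\le Cn^3\log n$.

We now return to $x^t$. An update preserves $x_i+x_j$ and $z_i+z_j$. It replaces $s=x_j-x_i$ by $\max(s,1)$, and $s'=z_j-z_i$ by $\max(s',0)$. Checking the cases $s\ge1$ and $s<1$ gives
$$\big(\max(s,1)-\max(s',0)\big)^2\le(s-s')^2+1.$$
Thus $\|x^t-z^t\|^2\le t/2$, and so $d(x^{\theta'},K)^2\le\theta'/2$.

Finally, let $p\in K$. If $s<1$, the update changes $\|x-p\|^2$ by
$$\tfrac12(1-s^2)-(p_j-p_i)(1-s)\le\tfrac12-\tfrac12(x_i-x_j)_+^2.$$
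The same bound on the change holds if $s\ge1$. By (8), the drift of $d(x^t,K)^2$ is at most $\frac12-d(x^t,K)^2/(2N)$. This is at most $-\frac12$ while $d(x^t,K)>n$. Optional stopping gives $\mathbb E\theta\le2\,\mathbb E\theta'$. ∎

### 3.3. The Sharp Rate of Decay

Inequality (5) gives the rate $q^{t/2}$ for the distance to $S$. The leading constant in Theorem 3.1 requires the rate $q^t$.

**Lemma 3.5.** *If $d(x^0,K)\le n$, then $\mathbb E\,d(x^{t+n^4},S)\le n^{3/2}q^t+2n$ for all $t\ge0$.*

*Proof.* The rearrangement inequality gives $\|x^0-\hat x^0\|\le2n$. Hence $0\le h^0-\hat h^0\le2n^{3/2}$.

Let $\gamma$ be the greatest convex minorant of $\hat h^0$. The partial sums of $\hat x^0$ form one convex minorant, so $\hat h^0-\gamma\le n^2/8$. By Lemma 3.3, $\gamma\le\hat h^t\le h^t$ for all $t$. Thus $f^t=h^t-\gamma$ is nonnegative and nonincreasing in $t$.

Put $g^0=(n^2/8)\mathbf 1$ and $g^t=P^{(t)}g^{t-1}$. We claim that
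$$f^t\le 2n^{3/2}+g^t.$$
This holds at $t=0$. For the induction step, we need only check coordinate $k$ when $(k,k+1)$ is sampled.

- If $(A\gamma)_k\neq0$, then $\gamma_k=\hat h^0_k$, so $f^t_k\le f^0_k\le2n^{3/2}$.
- If $(A\gamma)_k=0$, then $f^t_k\le(f^{t-1}_{k-1}+f^{t-1}_{k+1})/2\le 2n^{3/2}+g_k^t$.

Any concave $g$ satisfies $g_k\ge\max g\cdot\min(k,n-k)/n\ge\max g\cdot\phi_k/\pi$. Therefore
$$\max g\le\frac{2\pi}n\langle\phi,g\rangle. \tag{9}$$
Each $g^t$ is concave, and $\mathbb E\langle\phi,g^t\rangle=q^t\langle\phi,g^0\rangle\le q^tn^3/8$. So $B=\|f^t\|$ satisfies $\mathbb EB\le n^{5/2}q^t+2n^2$.

For $s\ge t$, let $\gamma^s$ be the greatest convex minorant of $h^s$, and put $H=h^s-\gamma^s$. Then $0\le H\le f^t$ and $\langle H,A\gamma^s\rangle=0$. Since $\gamma^s$ is the profile of a point of $S$,
$$d(x^s,S)^2\le\mathcal E(H)=\langle H,u(x^s)\rangle\le B\,\|u(x^s)_+\|.$$
If $B>0$, then (5) and Jensen's inequality show that $a_m=\mathbb E_t\,d(x^{t+m},S)^2$ satisfies $a_{m+1}\le a_m-a_m^2/(2NB^2)$. Taking reciprocals gives $a_m\le2NB^2/m$, which also holds if $B=0$. With $m=n^4$ we obtain $\mathbb E_t\,d(x^{t+n^4},S)\le B/n$. ∎

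### 3.4. From a Small Distance to a Correct Ranking

The bound (6) waits until $d(x^t,S)$ is of order one. We show that order $n^{3/2}/\sqrt{\log n}$ is enough. We first need a Gaussian tail estimate for the potlatch process.

**Lemma 3.6.** *For $n\ge n_0$ and every $t\ge0$,*
$$\mathbb P\Big(\max_k\big(P^{(t)\top}\cdots P^{(1)\top}\mathbf 1\big)_k>25\sqrt{\log n}\Big)\le n^{-10}.$$

*Proof.* Identify $0$ and $n$ to form a cycle. Give the new site unit mass, and let it perform a potlatch move whenever $(1,n)$ is sampled. This only increases the masses, so we work on the cycle, where (2) still holds.

Fix $k$, let $\ell=\lceil\sqrt{\log n}\rceil$, and put $f^0_j=(1-\operatorname{dist}(j,k)/\ell)_+$. The mass at $k$ is at most the inner product of the mass vector with $f^0$. Transposing and reversing the order of the independent matrices, this inner product has the law of $M_t=\sum_jf^t_j$, where $f^s=P^{(s)}f^{s-1}$.

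We have $M_0=\ell$ and $\mathcal E(f^0)=2/\ell$. Smoothing at $j$ changes $M$ by $-(Af)_j/2$. These quantities sum to zero over the cycle, so the increments $\xi_s$ of $M$ are martingale differences.

Smoothing averages two consecutive differences of $f$. All differences therefore stay at most $1/\ell$ in absolute value, and $|\xi_s|\le1/\ell$. By (2), $\sum_s\xi_s^2\le1/\ell$ on every sample path. Using $e^{z-z^2}\le1+z$ for $|z|\le1/2$, we get
$$\mathbb E\,e^{\ell(M_t-\ell)/2}\le e^{\ell/4}\,\mathbb E\prod_{s\le t}(1+\ell\xi_s/2)=e^{\ell/4}.$$
Hence $M_t>\ell+\frac12+22(\log n)/\ell$ has probability at most $n^{-11}$. A union bound over $k$ finishes the proof. ∎

**Lemma 3.7.** *For $n\ge n_0$ and every $x^0$,*
$$\mathbb P(\tau>n^4)\le C\Big(\frac{d(x^0,S)\sqrt{\log n}}{n^{3/2}}\Big)^{4/7}+\frac Cn .$$

*Proof.* We may assume that $d(x^0,S)\le n^{3/2}$. We capture the iterate in a moving region $S_w$, where $w$ is a potlatch process that slowly receives mass.

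*Step 1: the moving region.* Let $\rho=1/(50\sqrt{\log n})$ and $\eta=\rho/n^4$. Define
$$w^0=0,\qquad \tilde w^t=w^t+\eta\,1_{\{t<n^4\}}\mathbf 1,\qquad w^{t+1}=P^{(t+1)\top}\tilde w^t.$$
Let $\zeta=\inf\{t:\max\tilde w^t>1/2\}$. The vector $\tilde w^t$ is $\eta$ times a sum of at most $n^4$ vectors, each distributed as in Lemma 3.6. A union bound gives $\mathbb P(\zeta\le n^5)\le2/n$.

Put $D_t=d(x^t,S_{w^t})^2$ and $\tilde D_t=d(x^t,S_{\tilde w^t})^2\le D_t$.

*Step 2: one comparison.* Fix $t<\zeta$, and write $w=\tilde w^t$ and $v=u(x^t)-w$. We claim that
$$D_{t+1}\le\tilde D_t,\qquad \mathbb E_tD_{t+1}\le\tilde D_t-\frac{\|v_+\|^2}{2N}. \tag{10}$$
A nonadjacent pair leaves $w$ unchanged. Its halfspace contains $S_w$ because $w\le1/2$. By (1), the distance does not increase.

For the pair $(k,k+1)$, choose $p$ with $u(p)=w$, and let $p'=\Pi_{k,k+1}p$. Then $S_w=p+K$ and $S_{w^{t+1}}=p'+K$. The vectors $z=x^t-p$ and $z'=x^{t+1}-p'$ satisfy
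$$z_k-z_{k+1}=v_k,\qquad z'=z-\tfrac s2(e_k-e_{k+1}),\qquad s=u_k(x^t)_+-w_k.$$

- If $v_k\ge0$, then $s=v_k$. By (1) with slack zero, $d(z',K)^2\le d(z,K)^2-v_k^2/2$.
- If $v_k<0$, then $s=\alpha v_k$ for some $\alpha\in[0,1]$. So $z'=Lz$, where $L=(1-\frac\alpha2)I+\frac\alpha2J$ and $J$ exchanges coordinates $k$ and $k+1$. The map $L$ has norm at most one and preserves $K$. Hence $d(z',K)\le d(z,K)$.

This proves (10).

*Step 3: a drift estimate.* Let $t<\min(\zeta,n^4)$, and let $H$ be the maximizer in (4) for $\tilde D_t$. Using the same $H$ in (4) for $D_t$ gives $D_t\ge\tilde D_t+2\eta\|H\|_1$. Together with (10), this shows that $\Delta=D_t-\mathbb E_tD_{t+1}$ satisfies
$$\Delta\ge D_t-\tilde D_t\ge2\eta\|H\|_1,\qquad \Delta\ge\|v_+\|^2/n^2.$$

The elementary bounds $\|H\|_\infty^2\le2\|H\|\,\mathcal E(H)^{1/2}$ and $\|H\|^2\le\|H\|_1\|H\|_\infty$ give Nash's inequality, $\|H\|^6\le4\|H\|_1^4\,\mathcal E(H)$. Since $\tilde D_t=\mathcal E(H)\le\|H\|\,\|v_+\|$, we obtain
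$$\tilde D_t^{5}\le4\|H\|_1^4\|v_+\|^6\le\eta^{-4}n^6\Delta^7.$$
Thus $\Delta\ge\kappa\tilde D_t^{5/7}$, where $\kappa=\eta^{4/7}n^{-6/7}$.

Suppose that $D_t>1/16$. If $\tilde D_t\ge D_t/2$, then $\Delta\ge\kappa D_t^{5/7}/2$. Otherwise $\Delta\ge D_t/2$, which gives the same bound because $\kappa\le D_t^{2/7}$. By concavity,
$$\mathbb E_tD_{t+1}^{2/7}\le D_t^{2/7}-\kappa/7.$$
Let $\sigma=\inf\{t:D_t\le1/16\}$. Optional stopping at $\min(\sigma,\zeta,n^4)$ and Markov's inequality yield
$$\mathbb P\big(\min(\sigma,\zeta)\ge n^4\big)\le\frac{7D_0^{2/7}}{\kappa n^4}=7\Big(\frac{d(x^0,S)}{\rho\,n^{3/2}}\Big)^{4/7}.$$

*Step 4: conclusion.* Suppose that $\sigma<n^4$ and $\zeta>n^5$. By (10), $D_t\le1/16$ for $n^4\le t\le n^5$. At all these times,
$$u_k(x^t)\le w^t_k+\sqrt{2D_t}<1,$$
so $x^t$ is correct. By (3) and (6), an incorrect iterate occurs after time $n^5$ with probability at most $16n^3e^{-\pi^2n}$. ∎

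### 3.5. Proof of Theorem 3.1(1)

Lemma 3.4 is uniform in $x^0$. Applying Markov's inequality on successive blocks of $Cn^4$ steps therefore gives $\mathbb P(\theta>yn^4)\le Ce^{-cy}$. By the strong Markov property, we may assume that $d(x^0,K)\le n$. Since $S=K+(1,\dots,n)$, we then have $d(x^0,S)\le2n^{3/2}$.

If $y\ge\log n$ or $n<n_0$, then (6) gives $\mathbb P(\tau>yn^4)\le Cn^3e^{-\pi^2y}\le Ce^{-y}$.

Otherwise, let $t=\lceil T_n+yn^4\rceil$, and apply Lemma 3.7 from time $t+n^4$. Lemma 3.5, Jensen's inequality and (3) give
$$\mathbb P(\tau>t+2n^4)\le C\Big(e^{-\pi^2y}+2\sqrt{\tfrac{\log n}{n}}\Big)^{4/7}+\frac Cn\le Ce^{-y/4}.$$
Shifting $y$ by a constant completes the proof. ∎

**Remark 3.8.** Fix $\delta\in(0,1)$. Theorem 3.1 also holds, with constants depending on $\delta$, for the time after which every constraint holds with slack $(1-\delta)\varepsilon$. This time is at least $\tau$, which gives the lower bound. For the upper bound, replace the threshold $1/16$ in (6) and Lemma 3.7 by $\delta^2/16$. Also replace $\rho$ by $\delta\rho$, and the threshold defining $\zeta$ by $\delta/2$.

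## 4. A Matching Lower Bound

We first show that the profile cannot decay faster than $q^t$. We then show that a large profile keeps producing ranking errors.

### 4.1. Persistence of the Profile

**Lemma 4.1.** *Suppose that $\max x^0-\min x^0\le n/4$. Let $0<\alpha\le1/30$ and $0\le t\le T_n$. Then*
$$\mathbb P\big(\max h^t<\alpha n^2q^t/4\big)\le C\alpha+C/n.$$

*Proof.* We construct concave vectors $g^s\le\hat h^s$, starting with $g^0=\alpha n^2\phi$. By (7),
$$g^0_k\le2\pi\alpha\,k(n-k)\le k(n-k)/4\le\hat h^0_k.$$

At step $s$, sort $x^{s-1}$, breaking ties by index. Put $\tilde g=P_kg^{s-1}$ if the sampled objects occupy sorted positions $k,k+1$, and put $\tilde g=g^{s-1}$ otherwise. Given the past, the matrix applied here has the law of $P^{(s)}$. Concavity gives $\tilde g\le g^{s-1}$.

If the second case of Lemma 3.3 occurs with $b-a\ge3$, define
$$\Gamma_k=(\operatorname{ch}_{a,b}\tilde g)_k+(k-a)(b-k)/6 .$$
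Set $g^s=\min(\tilde g,\Gamma)$ on $[a,b]$, and $g^s=\tilde g$ elsewhere. In all other cases, set $g^s=\tilde g$.

Lemma 3.3 gives $g^s\le\hat h^s$ by induction. Concavity is also preserved. On $[a,b]$ we take a minimum of concave functions, while at $a$ and $b$ the value is unchanged and its neighbors can only decrease.

*The cost of the extra decrease.* Let $\delta^s=\tilde g-g^s\ge0$. If $\delta_k^s>0$, then $g^s_k=\Gamma_k$ and $g^s_{k\pm1}\le\Gamma_{k\pm1}$, so $(Ag^s)_k\ge1/3$. Writing $\mathcal E_s=\mathcal E(g^s)$ and using (2), we obtain
$$\mathcal E_{s-1}-\mathcal E_s\ge\mathcal E(\tilde g)-\mathcal E_s=2\langle\delta^s,Ag^s\rangle+\mathcal E(\delta^s)\ge\tfrac23\|\delta^s\|_1. \tag{11}$$

*The slowest mode.* Let $\Phi_s=\langle\phi,g^s\rangle$ and $\xi_s=\langle\phi,g^{s-1}-\tilde g\rangle$. Then $\mathbb E_{s-1}\xi_s=\beta\Phi_{s-1}$, and
$$q^{-s}\Phi_s=\Phi_0-M_s-R_s,$$
where
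$$M_s=\sum_{m=1}^sq^{-m}(\xi_m-\beta\Phi_{m-1}),\qquad R_s=\sum_{m=1}^sq^{-m}\langle\phi,\delta^m\rangle\ge0.$$
Here $\Phi_0=\alpha n^3/2$ and $\mathcal E_0\le C\alpha^2n^3$.

By (2) and (11), $\sum_m\xi_m^2\le\mathcal E_0/2$. So the martingale $M$ satisfies $\mathbb EM_t^2\le q^{-2t}\mathcal E_0/2\le C\alpha^2n^3\log n$. By Doob's inequality, the event
$$\Omega=\Big\{\max_{s\le t}|M_s|\le\Phi_0/4\Big\}$$
has probability at least $1-C/n$.

On $\Omega$ we have $\Phi_s\le2q^s\Phi_0$ for $s\le t$, so (9) gives $\max g^s\le C\alpha n^2q^s$. Also, $\mathbb Eg^s\le q^sg^0$ entrywise, because $I-A/(2N)$ has nonnegative entries. Concavity gives
$$\mathcal E_s\le\max g^s\sum_k(Ag^s)_k=\max g^s\,(g^s_1+g^s_{n-1}).$$
Since $g^0_1+g^0_{n-1}\le2\pi\alpha n$, it follows that $\mathbb E[\mathcal E_s1_\Omega]\le C\alpha^2n^3q^{2s}$. By (11) and summation by parts,
$$\mathbb E[R_t1_\Omega]\le\frac32\Big(q^{-1}\mathcal E_0+\sum_{s=1}^{t-1}\beta q^{-s-1}\mathbb E[\mathcal E_s1_\Omega]\Big)\le C\alpha^2n^3.$$

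Thus $\mathbb P(\Omega\cap\{R_t>\Phi_0/4\})\le C\alpha$. On the rest of $\Omega$, we have $\Phi_t\ge q^t\Phi_0/2$, and so $\max h^t\ge\Phi_t/n\ge\alpha n^2q^t/4$. ∎

### 4.2. Creating a Ranking Error

From now on, let $\ell=\lfloor\frac14\sqrt{\log n}\rfloor$.

**Lemma 4.2.** *Let $n\ge n_0$, and suppose that $\max h^0\ge5n^2/\ell$. With probability at least $cn^{-3/2}$, some $x^s$ with $s\le n^2\log n$ is incorrect.*

*Proof.* Call $x$ *crowded* if it is incorrect or if $x_{j+2}-x_j\le2/3$ for some $j$.

A correct crowded vector has two adjacent gaps $a\ge b>0$ with $a+b\le2/3$. Sampling the pair with gap $a$ moves the middle object by $(1-a)/2\ge b$, which creates an error. At most $3n$ pairs involve the three objects. The desired pair is sampled within $n$ steps, and before the others, with probability at least
$$\frac1N\sum_{s=0}^{n-1}(1-3n/N)^s\ge\frac cn.$$
It therefore suffices to reach a crowded vector within $L=N\ell^2$ steps with probability at least $cn^{-1/2}$. We may assume that $x^0$ is correct.

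Put $\rho=20/\ell$. Let $k$ maximize $h^0_j-\rho j(n-j)/2$, and call the maximum $\mu$. By hypothesis, $\mu\ge\rho n^2/8$. Since $x^0$ is increasing with zero sum, $\mu\le h^0_k\le k(n-k)/2$. Thus $\min(k,n-k)\ge\rho n/4\ge\ell\ge3$ for large $n$.

Define
$$G^s_j=\mu+\rho j(n-j)/2-h^s_j .$$
Then $G^s$ is nonnegative and nondecreasing in $s$, and $G^0_k=0$. Sampling $(j,j+1)$ makes $G_j$ at least $(G_{j-1}+G_{j+1}+\rho)/2$.

Let $\Lambda$ be the event that none of the six pairs with $i\le k<j$ and $j-i\le3$ is sampled in the first $L$ steps. Then
$$\mathbb P(\Lambda)=(1-6/N)^{L}\ge e^{-7\ell^2}\ge n^{-1/2}.$$

Define $F^s$ on $\{0,\dots,\ell\}$ as follows. Start with $F^0=0$. When $(k+m,k+m+1)$ is sampled with $0<m<\ell$, replace $F_m$ by $(F_{m-1}+F_{m+1}+\rho)/2$. By induction,
$$0\le F^s_m\le\min\big\{G^s_{k+m},\ \rho m(\ell-m)/2\big\}.$$
In particular, $F^L_1\le10$.

Given $\Lambda$, the first $L$ pairs are independent and uniform among $N'=N-6$ choices. Let $A_\ell$ be the matrix $A$ with $\ell$ in place of $n$. The conditional mean $\bar F^s$ satisfies
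$$\bar F^{s+1}=\Big(I-\frac{A_\ell}{2N'}\Big)\bar F^s+\frac{\rho}{2N'}\mathbf 1.$$
The matrix here has nonnegative entries. Bounding $\mathbf 1$ below by $(\sin(\pi m/\ell))_m$, and using $4/\ell^2\le\lambda_\ell\le\pi^2/\ell^2$, gives
$$\bar F^L_1\ge\frac{\rho}{\lambda_\ell}\big(1-e^{-\lambda_\ell\ell^2/2}\big)\sin\frac\pi\ell\ge\frac{\rho\ell}{\pi^2}>2.$$
Hence $\mathbb P(F^L_1\ge1\mid\Lambda)\ge1/10$.

Suppose that $\Lambda$ occurs, that $F_1^L\ge1$, and that none of $x^0,\dots,x^L$ is crowded. Pairs with $j-i\ge4$ then have $x_j-x_i>4/3$ and do nothing. So $h_k$ never changes, and $G^L_k=0$. It follows that
$$u_k(x^L)=\rho+G^L_{k-1}+G^L_{k+1}\ge1.$$
Thus $x^L$ is incorrect, a contradiction. A crowded vector is therefore reached with probability at least $n^{-1/2}/10$. ∎

### 4.3. Proof of Theorem 3.1(2)

By enlarging $C$, we may assume that $n\ge n_0$ and $2\le y\le T_n/n^4$. Put
$$t_0=\lceil T_n-yn^4\rceil,\qquad t=t_0+n^4\le T_n,\qquad \alpha=20q^{-t}/\ell.$$
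By (3), $\alpha\le Ce^{-\pi^2y}$, so we may also assume that $\alpha\le1/30$.

Lemma 4.1 gives $\max h^t\ge5n^2/\ell$ with probability at least $1-C\alpha-C/n$. The profile is nonincreasing in time, so this inequality then holds at all earlier times as well.

The interval $[t_0,t]$ contains at least $cn^2/\log n$ consecutive windows of length $\lfloor n^2\log n\rfloor$. If $\tau\le t_0$ and $\max h^t\ge5n^2/\ell$, each window starts under the hypothesis of Lemma 4.2 and contains no error. By the Markov property, this has probability at most $\exp(-c\sqrt n/\log n)\le C/n$. Since $y\le\log n$,
$$\mathbb P(\tau<T_n-yn^4)\le Ce^{-\pi^2y}+C/n\le Ce^{-y}.$$
The formulas for $\mathbb E\tau$ follow by integrating the two tail bounds. ∎

## 5. Conclusion

The worst-case expected convergence time of KaczRank is $n^4\log\log n/(2\pi^2)+O(n^4)$, and the zero initialization attains it. From zero, the method is thus slower than random swapping by a factor of nearly $n^2$.

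The constants in the remainder have not been optimized, and the leading term is shown to dominate only for very large $n$. Our upper bound also covers the first time the ranking is correct. Our lower bound concerns the time after which it stays correct, for initial scores of range at most $n\varepsilon/4$. Sharp estimates for the first correct ranking, for widely spread random initializations, and for noisy comparisons remain open.
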